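# A SHORT PROOF OF THE ENTROPY RATE IN BOUNDARY ESTIMATION, WITH A CORRECTION FOR SUPPORT PROBLEMS

Claude

*Autonomous unpublished manuscript*

The main theorem of Tsybakov (1994) states that maximum likelihood on a minimal ε-net recovers a set at the rate determined by the metric entropy of its class. We derive entropy rates from one application of the Cauchy–Schwarz inequality, for

1) a noisy image with known signal and known noise density,
2) the support of a uniform density, and
3) a homogeneous Poisson forest.

In the first model, under the original noise conditions, we obtain the whole statement and remove its growth condition. In the other two the statement is false as printed. We give a counterexample and prove two corrected forms. One keeps maximum likelihood and requires the net to approximate from outside. The other keeps the original net, rate and lower bound on the volume, and adds a background to the likelihood.

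*Key words and phrases:* Boundary fragment, edge, ε-net, maximum likelihood, Poisson forest.

## 1. Introduction

An unknown region can be observed through a jump in a regression function, in a density, or in a Poisson intensity. The regression problem is treated by Korostelev and Tsybakov (1993) and by Mammen and Tsybakov (1992, 1995), abbreviated below as MT. Support estimation goes back to Geffroy (1964) and Rényi and Sulanke (1964), and the Poisson problem to Ripley and Rasson (1977). Theorem 2 of Tsybakov (1994), a paper we call T, covers the three models and all compact classes of sets.

The proof in T uses an integral that depends on three sets: the true set, its approximation in the net, and a competitor. The integral is split over the cells of their Venn diagram. The passage to a risk bound and the support problem are then referred to MT (1992). Brunel (2013) gives a self-contained argument of this kind for least squares over polytopes. It uses an eight-case table, a union bound and integration of the tail.

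Here the competitor and the approximation are separated at the outset. Each model then needs two elementary expectations, each involving only two sets. For the image these are exactly the two hypotheses on the noise. No three-set calculation, tail integration or outside lemma remains.

The general devices are known. Bounding a selected term by a sum over all candidates is the method of Barron and Cover (1991) and Li (1999); see also Zhang (2006) and Brinda and Klusowski (2018, Theorems II.1 and II.3). Separate control of the likelihood ratio at an approximating point is used by Wong and Shen (1995). Our lemma is a variant of these arguments which gives all moments at once. The contribution of this note is the resulting short proof, together with the counterexample and the corrections.

The main proof is in Section 4. Section 5 applies the same lemma to the fragment estimators of Theorem 1 of T, under an approximation condition and, for images, a condition on the threshold. Section 6 contains the counterexample.

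## 2. Statistical Models

Let $G$ be a closed subset of $[0,1]^N$. Write $|A|$ for Lebesgue measure, $1_A$ for the indicator of $A$, $d_1(A,G)=|A\triangle G|$, and $d_\infty$ for the Hausdorff distance.

**Model 1.** (Image) The data are independent pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)1_G(X_i)+\xi_i,\quad i=1,\dots,n,\qquad 0<a\le f\le 1 .$$

Either the cube is divided into $n$ equal pixels and $X_i$ is uniform on the $i$th pixel, or the $X_i$ have a common density between $\mu_1>0$ and $\mu_2<\infty$. Put $\mu_1=\mu_2=1$ in the first case. In both cases, for measurable $S\subset[0,1]^N$,

$$\mu_1 n|S|\le\sum_i P(X_i\in S)\le \mu_2 n|S|. \tag{2.1}$$

**Model 2.** (Density support) The sample $\mathcal X$ consists of $n$ independent points with density proportional to $Q1_G$. Here $|G|>0$, and $Q$ is continuous and positive on the cube.

**Model 3.** (Poisson forest) The sample $\mathcal X$ is a Poisson process of intensity $nQ1_G$, with $G$ and $Q$ as in Model 2.

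Put $\lambda=\min Q/\max Q$ in Model 2 and $\lambda=\min Q$ in Model 3. In both models

$$P(\mathcal X\cap S=\emptyset)\le e^{-\lambda n|S|},\qquad S\subset G. \tag{2.2}$$

## 3. Assumptions on the Class of Sets

Let $\mathcal G$ be a class of closed subsets of the cube which is compact and has positive diameter in $d_1$. A finite family $\mathcal N$ of closed subsets of the cube is an *ε-net* if each $G\in\mathcal G$ satisfies $d_1(B,G)\le\varepsilon$ for some $B\in\mathcal N$. The net is *outer* if $B$ can always be chosen to contain $G$.

Let $\mathcal N_\varepsilon\subset\mathcal G$ be an ε-net of minimal cardinality, and put

$$\mathcal H(\varepsilon)=\log\operatorname{card}\mathcal N_\varepsilon,\qquad \psi_n(c)=\inf\{\varepsilon>0:\mathcal H(\varepsilon)\le cn\varepsilon\}.$$

This infimum is attained. Indeed, cardinalities are integers, so minimal nets of radii decreasing to $\psi_n(c)$ eventually have at most $e^{cn\psi_n(c)}$ elements. By compactness, a subsequence converges elementwise to a net of radius $\psi_n(c)$. This radius is positive, since one set cannot be a $0$-net.

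## 4. The Estimators and Their Convergence Rates (General Classes)

Let $G_n^{\rm MLE}$ maximize the likelihood over a net $\mathcal N$. In Models 2 and 3 with constant $Q$, it is a member of least volume among those containing $\mathcal X$. For these two models define also

$$G_n^{\rm bg}=\arg\max_{A\in\mathcal N}\prod_{X\in\mathcal X}w_A(X),\qquad w_A=\frac{1+1_A}{3+|A|}.$$

This is a likelihood with a non-zero background, since $w_A$ is a probability density on any set of volume 3 containing the cube. Ties are broken by any measurable rule.

**THEOREM 1.** *Let $c,\varepsilon>0$, $n\ge1$, and let $\mathcal N$ be an ε-net for $\mathcal G$ with $\log\operatorname{card}\mathcal N\le cn\varepsilon$. Suppose that one of the following holds.*

*(i) In Model 1, $f$ is known and $\hat G=G_n^{\rm MLE}$. The $\xi_i$ are i.i.d., independent of the design, with a known density $p$ such that, for some $\Delta_1,\Delta_2>0$,*

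$$\int\sqrt{p(y)p(y-u)}\,dy\le1-\Delta_1,\qquad |u|\ge a, \tag{4.1}$$

$$\int p(y)\sqrt{p(y)/p(y+u)}\,dy\le\Delta_2,\qquad |u|\le1. \tag{4.2}$$

*(ii) In Model 2 or 3, $Q$ is constant, the net is outer, and $\hat G=G_n^{\rm MLE}$.*

*(iii) In Model 2 or 3, $Q$ is constant, $|G|\ge m_0>0$ on $\mathcal G$, and $\hat G=G_n^{\rm bg}$.*

*Then for every $q>0$*

$$\sup_{G\in\mathcal G}E\,d_1^q(\hat G,G)\le C\varepsilon^q, \tag{4.3}$$

*where $C$ depends only on $q$, $c$ and the relevant constants among $\mu_1,\mu_2,\Delta_1,\Delta_2,\lambda,m_0$. In cases (i) and (iii) one may take $\varepsilon=\psi_n(c)$ and any minimal net $\mathcal N_\varepsilon$.*

REMARKS.

1) Theorem 2 of T asserts (4.3) for $G_n^{\rm MLE}$ with $\varepsilon=\psi_n(c_q)$, for some $c_q$ and large $n$. It assumes that

$$\liminf_n\, n\psi_n(c)/\log n>0\quad\text{for all }c>0. \tag{4.4}$$

Case (i) contains its first part, for every $c$ and $n$ and without (4.4).

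2) Its second part is case (iii) with $G_n^{\rm MLE}$ in place of $G_n^{\rm bg}$. We do not prove that assertion, because it is false (Section 6). Cases (ii) and (iii) are the two corrections.

**LEMMA.** *Let $R_k\ge0$ be finitely many random variables, let $\hat k$ be the index of a largest one, and let $t_k\ge0$ be numbers. If $ER_{k_0}^{-1}<\infty$, then*

$$(E\,t_{\hat k})^2\le ER_{k_0}^{-1}\cdot\sum_k t_k^2\,ER_k .$$

*Proof.* Since $R_{\hat k}\ge R_{k_0}$, we have $t_{\hat k}\le R_{k_0}^{-1/2}\left(\sum_k t_k^2R_k\right)^{1/2}$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* Fix $G\in\mathcal G$ and $B\in\mathcal N$ with $d_1(B,G)\le\varepsilon$, taking $B\supset G$ in case (ii). In each case we exhibit scores $R_A\ge0$, maximized over $\mathcal N$ by $\hat G$, and constants $\alpha,\beta>0$ such that

$$ER_A\le e^{-\alpha n d_1(A,G)}\quad(A\in\mathcal N),\qquad ER_B^{-1}\le e^{\beta n\varepsilon}. \tag{4.5}$$

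This suffices. The lemma with $t_A=e^{\alpha nd_1(A,G)/2}$ gives

$$E\,e^{\alpha n d_1(\hat G,G)/2}\le e^{(\beta+c)n\varepsilon/2}. \tag{4.6}$$

If $\mathcal N=\{B\}$, then (4.3) is trivial. Otherwise $n\varepsilon\ge\tau:=(\log2)/c$. Jensen's inequality for the power $\tau/(n\varepsilon)\le1$ then yields

$$E\,e^{\alpha\tau d_1(\hat G,G)/(2\varepsilon)}\le e^{(\beta+c)\tau/2},$$

which bounds every moment of $d_1(\hat G,G)/\varepsilon$.

*Case (i).* Take

$$R_A=\prod_i\sqrt{\frac{p(Y_i-f(X_i)1_A(X_i))}{p(\xi_i)}} .$$

If $X_i\notin A\triangle G$, the $i$th factor is 1. Otherwise it is $\sqrt{p(\xi_i\pm f(X_i))/p(\xi_i)}$. Given $X_i$, this has mean at most $1-\Delta_1$ by (4.1), and its reciprocal has mean at most $\Delta_2$ by (4.2). Therefore

$$ER_A\le\prod_i\big(1-\Delta_1P(X_i\in A\triangle G)\big),\qquad ER_B^{-1}\le\prod_i\big(1+\Delta_2P(X_i\in B\triangle G)\big).$$

By $1+x\le e^x$ and (2.1), we get (4.5) with $\alpha=\mu_1\Delta_1$ and $\beta=\mu_2\Delta_2$.

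*Case (ii).* Take

$$R_A=I\{\mathcal X\subset A\}\,e^{\lambda n(|G|-|A|)/2}.$$

Apply (2.2) to $S=G\setminus A$ and use

$$d_1(A,G)=2|G\setminus A|+|A|-|G|. \tag{4.7}$$

This gives $ER_A\le e^{-\lambda nd_1(A,G)/2}$. Since $\mathcal X\subset G\subset B$ almost surely, $R_B^{-1}\le e^{\lambda n\varepsilon/2}$. Thus (4.5) holds with $\alpha=\beta=\lambda/2$.

*Case (iii).* Take $R_A=\prod_{X\in\mathcal X}w_A(X)/w_G(X)$. Let $X$ be uniform on $G$. From $3+|G|\ge4|G|$ and (4.7),

$$E\frac{w_A(X)}{w_G(X)}=\frac{3+|G|}{3+|A|}\Big(1-\frac{|G\setminus A|}{2|G|}\Big)\le\frac{3+|G|-2|G\setminus A|}{3+|A|}\le1-\frac{d_1(A,G)}4 .$$

Also,

$$E\frac{w_G(X)}{w_B(X)}=\frac{3+|B|}{3+|G|}\Big(1+\frac{|G\setminus B|}{|G|}\Big)\le1+\frac\varepsilon3+\frac{4\varepsilon}{3m_0}\le1+\frac{2\varepsilon}{m_0}.$$

If a nonnegative function of $X$ has mean $1+t$, its product over $\mathcal X$ has mean $(1+t)^n\le e^{nt}$ in Model 2, where $\lambda=1$. In Model 3 the product has mean $e^{\lambda n|G|t}$. Since $m_0\le|G|\le1$, (4.5) holds with $\alpha=\lambda m_0/4$ and $\beta=2\lambda/m_0$. ∎

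*Examples.* 1) A finite class is an outer net for itself. Taking $\varepsilon=(\log\operatorname{card}\mathcal G)/n$ gives the rate $1/n$ for all moments. In T it is stated only in probability.

2) In cases (i) and (iii), $\mathcal H(\varepsilon)=O(|\log\varepsilon|)$ gives the rate $(\log n)/n$, and $\mathcal H(\varepsilon)=O(\varepsilon^{-r})$ gives $n^{-1/(1+r)}$. The smooth, convex and monotone classes considered in T have $r=(N-1)/\gamma$, $(N-1)/2$ and $N-1$ respectively, where $\gamma$ is the smoothness.

3) Let $G^\delta$ be the closed $\delta$-neighborhood of $G$ in the cube. Suppose that $|G^\delta\setminus G|\le C\delta$ for all $\delta>0$ and $G\in\mathcal G$, as is true for convex sets. If $d_\infty(A,G)\le\delta$, then $G\subset A^\delta\subset G^{2\delta}$. Enlarging the members of a Hausdorff $\delta$-net therefore gives an outer $2C\delta$-net. For such classes, case (ii) gives the rate that T computes from the Hausdorff entropy.

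## 5. The Estimators and Their Convergence Rates (Fragments)

Let $N\ge2$, $\gamma,L>0$ and $0<h<1/2$. Let $\ell$ be the largest integer below $\gamma$, and write $x=(x',x_N)$. The class $\mathcal G_{0,\gamma}$ consists of the sets $G=\{x\in[0,1]^N:x_N\le g(x')\}$ with $g\in C^\ell$ and $h\le g\le1-h$, such that $g(z)$ is within $L|z-x'|^\gamma$ of the Taylor polynomial of order $\ell$ at $x'$, for all $z,x'$.

Divide $[0,1]^{N-1}$ into $M=m^{N-1}$ equal cubes $K_j$, and put $\delta=m^{-\gamma}$. Let $\mathcal P_j$ be a finite family of polynomials of degree at most $\ell$ mapping $K_j$ into $[0,1]$. For $\pi\in\mathcal P_j$ set

$$A(\pi)=\{x\in K_j\times[0,1]:x_N\le\pi(x')\}.$$

On $K_j$, the estimator $\hat g$ is chosen from $\mathcal P_j$ as in T. In Model 1 it minimizes $\sum_i(Y_i'-1_{A(\pi)}(X_i))^2$, where $Y_i'=I\{Y_i\ge a_1\}$ and $0<a_1<a$. In Models 2 and 3 it minimizes $|A(\pi)|$ subject to covering the sample points in $K_j\times[0,1]$. Let $G_n^*$ be the closure of the region under $\hat g$.

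**THEOREM 2.** *Consider Model 1, 2 or 3, with $f$ or $Q$ unknown. Assume that there are constants $C_0$ and $0<\eta<1/2$ such that, for large $m$ and all $G\in\mathcal G_{0,\gamma}$:*

*(a) each $\mathcal P_j$ contains a $\pi_0$ with $|\pi_0-g|\le C_0\delta$ on $K_j$, and with $\pi_0\ge g$ there in Models 2 and 3;*

*(b) in Model 1, $P(Y_i'\ne1_G(X_i)\mid X_i)\le\eta$ for all $i$.*

*Then $\sup_{G\in\mathcal G_{0,\gamma}}E\,d^q(G_n^*,G)=O(\psi_n^q)$ for every $q>0$, where either*

*(i) $d=d_1$, $m=[n^{1/(\gamma+N-1)}]$ and $\psi_n=n^{-\gamma/(\gamma+N-1)}$, or*

*(ii) $d=d_\infty$, $m=[(n/\log n)^{1/(\gamma+N-1)}]$ and $\psi_n=(n/\log n)^{-\gamma/(\gamma+N-1)}$.*

REMARKS.

1) Condition (a) holds for the polynomials with coefficients in $\delta\mathbb Z$ and values in $[0,1]$: raise a Taylor polynomial by a suitable multiple of $\delta$ and round its coefficients. T restricts the values to $[h,1-h]$. In Model 1 this is allowed: instead of raising the Taylor polynomial, contract it toward $1/2$ by a factor $1-C\delta$. In Models 2 and 3 that range can leave no admissible polynomial, for example when $\ell=0$ and $g\equiv1-h\notin\delta\mathbb Z$.

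2) Condition (b) is not stated in T, but it cannot simply be omitted. Let $f\equiv1$, and let $\xi_i$ equal $2$ or $-4$ with probabilities $2/3$ and $1/3$. This noise is bounded and centered, yet $Y_i'$ does not depend on $G$.

*Proof of Theorem 2.* Put $\varepsilon=\delta/M$, so that $n\varepsilon\ge1$ for large $n$. The positive constants $C,b_0,b_1,b_2$ do not depend on $n$, $j$ or $g$, and $C$ may change from line to line. Fix $j$, and restrict $G$ and the sample to the slice $K_j\times[0,1]$.

In Models 2 and 3 use the scores of case (ii) of Theorem 1, whose bounds required only (2.2). In Model 1 put

$$R_A=\prod_i s^{\,|Y_i'-1_A(X_i)|-|Y_i'-1_G(X_i)|},\qquad s=\sqrt{\eta/(1-\eta)}.$$

A factor is 1 unless $X_i\in A\triangle G$. In that case it is $s$ or $1/s$, and its conditional mean is at most $2\sqrt{\eta(1-\eta)}=:1-\Delta_1<1$. So the calculation of case (i) applies. In all three models $\hat g$ maximizes $R_{A(\pi)}$, and $ER_{A(\pi_0)}^{-1}\le e^{Cn\varepsilon}$.

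Rescale $K_j$ to the unit cube, and let $\theta(\pi)\in\mathbb R^D$ be the coefficient vector of $(\pi-\pi_0)/\delta$ in the new coordinates. For $k\in\mathbb Z^D$, group together those $\pi$ with $\theta(\pi)\in k+[0,1)^D$. By equivalence of norms on $\mathbb R^D$, the members of group $k$ satisfy

$$\sup_{K_j}|\pi-g|\le C\delta(1+|k|),\qquad d_1(A(\pi),G)\ge\varepsilon(b_0|k|-C). \tag{5.1}$$

For a nonempty group let $R_k$ be its largest score. Let $A$ be one of its sets, and let $A^+$ and $A^-$ be their union and intersection. Then $|A^+\setminus A^-|\le D\varepsilon$.

In Models 2 and 3, $R_k\le e^{\lambda nD\varepsilon/2}R_{A^+}$. In Model 1, maximize each factor separately over the group. The resulting factor has conditional mean at most

$$1-\Delta_11_{A\triangle G}(X_i)+s^{-1}1_{A^+\setminus A^-}(X_i).$$

In either case, by (5.1),

$$ER_k\le e^{Cn\varepsilon-\alpha nd_1(A,G)}\le e^{n\varepsilon(C-2b_1|k|)}.$$

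Apply the lemma to the groups, with $k_0=0$ and $t_k=e^{b_1n\varepsilon|k|/2}$. Since $n\varepsilon\ge1$,

$$(E\,t_{\hat k})^2\le e^{Cn\varepsilon}\sum_{k\in\mathbb Z^D}e^{-b_1|k|},$$

and the series converges. By (5.1), the variable $U_j=\delta^{-1}\sup_{K_j}|\hat g-g|$ satisfies

$$E\,e^{b_2n\varepsilon U_j}\le e^{Cn\varepsilon}. \tag{5.2}$$

Return to the whole cube. In case (i), $d_1(G_n^*,G)/\delta$ is at most the average of the $U_j$, which satisfies (5.2) by convexity. In case (ii), $d_\infty(G_n^*,G)/\delta\le\max_jU_j$. The maximum satisfies (5.2) with $C+1$ in place of $C$, because $M\le n\le e^{n\varepsilon}$. In both cases Jensen's inequality bounds $E\exp(b_2d(G_n^*,G)/\delta)$ by a constant. Finally, $\delta=O(\psi_n)$. ∎

## 6. Failure of Maximum Likelihood on Minimal Nets

In Models 2 and 3, one sample point outside a set makes its likelihood zero, however close the set is to $G$. This can eliminate every good member of a minimal net. Put

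$$G_\theta=[0,1]^{N-1}\times[0,\theta],\qquad\mathcal G=\{G_\theta:\theta\in[1/4,1/2]\cup\{1\}\}.$$

**THEOREM 3.** *This class is compact, its members have volume at least $1/4$, and it satisfies (4.4). Consider Model 2 or 3 with constant $Q$ and true set $G=G_{1/2}$. For every $c>0$ and every choice of the minimal nets $\mathcal N_{\psi_n(c)}$,*

$$\limsup_n P\big(d_1(G_n^{\rm MLE},G)=1/2\big)=1 .$$

*Proof.* We have $d_1(G_\theta,G_{\theta'})=|\theta-\theta'|$, so the class is compact. Say that $A$ *covers* $\theta$ if $d_1(A,G_\theta)\le\varepsilon$. The values covered by one set have diameter at most $2\varepsilon$. For $\varepsilon<1/4$, a minimal net therefore consists of $G_1$ and $\lceil1/(8\varepsilon)\rceil$ other sets. Hence $\psi_n(c)\sim(\log n)/(cn)$, and (4.4) holds.

For each large integer $K$ choose an integer $n$ with

$$(8K-2)\log(K+1)\le cn\le8K\log(K+1),$$

and put $\varepsilon=\log(K+1)/(cn)$. Then $K-1/4\le1/(8\varepsilon)\le K$. Thus $\mathcal H(\varepsilon)=cn\varepsilon$ and $\psi_n(c)=\varepsilon$. Also $n\varepsilon\to\infty$ as $K\to\infty$.

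Let $A\ne G_1$ belong to the net, and put $u_A=|G\setminus A|$. If $A$ covers $\theta\le1/2$, then

$$1/2-\theta=|G\setminus G_\theta|\le u_A+\varepsilon. \tag{6.1}$$

The other $K-1$ sets cover the rest of $[1/4,1/2]$, so

$$(2K-1/2)\varepsilon\le1/4\le u_A+\varepsilon+2(K-1)\varepsilon .$$

Hence $u_A\ge\varepsilon/2$.

Let $j\ge1$ be an integer. By (6.1), the sets with $u_A\le j\varepsilon$ cover only values in an interval of length $2j\varepsilon$. They could be replaced by $j$ sets, so by minimality there are at most $j$ of them. Those with $(j-1)\varepsilon<u_A\le j\varepsilon$ have $u_A\ge j\varepsilon/2$. By (2.2),

$$P(\mathcal X\subset A\text{ for some }A\ne G_1\text{ in the net})\le\sum_{j\ge1}je^{-\lambda nj\varepsilon/2}\to0 .$$

With probability tending to one along these $n$, only $G_1$ has positive likelihood. ∎

## 7. Concluding Remarks

1. Allowing minimal nets to have members outside $\mathcal G$ does not remove the counterexample. The same proof shows that, with probability tending to one, the likelihood vanishes at every member except possibly the one covering $G_1$. Under this convention Theorem 1 still applies at $\psi_n(c)$ if the infimum is attained, and at every larger radius in any case. The example concerns the general statement in T, not the special classes studied by MT.

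2. Theorem 3 of T replaces the two shifted noise densities by densities $p_1,p_2$ with $\int\sqrt{p_1p_2}<1$ and $\int(p_1^{3/2}p_2^{-1/2}+p_2^{3/2}p_1^{-1/2})<\infty$. These are the two bounds used in case (i). The same proof gives that theorem, again without (4.4).

3. By Markov's inequality, (4.6) gives for all $n$ and $x>0$

$$P\big\{\alpha\,d_1(\hat G,G)\ge(\beta+c)\varepsilon+2x/n\big\}\le e^{-x}.$$

4. The volume comparison in case (ii) is standard for minimum volume estimators; see Brunel (2016). The estimator $G_n^{\rm bg}$ is related to the excess mass estimator of Hartigan (1987). That entropy rates for densities can be reached without bracketing by estimators other than maximum likelihood is known from Birgé (1983). Sums over a lattice, as in Section 5, are used to avoid a logarithmic factor by Brinda and Klusowski (2018), following Zhang (2006). We have not reproved the minimax lower bounds quoted in T.
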